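# The Advantage of Single-Pass Quantum Reading Can Grow with the Size of the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an optical memory of $n$ cells, each with one of two reflectivities, and constrain the mean number of photons irradiated over the whole memory. There is no thermal noise, the light meets the memory once, and the receiver is arbitrary. For any two distinct reflectivities and large $n$, we write one bit over the cells so that broadband two-mode squeezed light retrieves it with a number of photons independent of $n$, while every classical source needs order $\sqrt n$. No Gaussian source of bounded energy has a larger advantage in any task, because $O(\sqrt n)$ laser photons reproduce its output to any fixed accuracy. For sources with at most $k$ signal photons, $k\ge2$ being fixed, the sharp order is $n^{1-1/k}$. Classical light driven by measurement feedback still needs $\Omega(n^{1/4}/\ln n)$ photons to retrieve the bit.

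---

Quantum reading is one of the basic tasks in which non-classical light provably outperforms every mixture of coherent states. In the model introduced by Pirandola [1], a memory cell stores a bit in one of two reflectivities. At fixed energy, a source with Einstein-Podolsky-Rosen (EPR) correlations between signal and idler can extract more information from the cell than any classical source. The saving in photons becomes large when both reflectivities approach one, a fact later used for data hiding [2]. For a given generic cell, however, Nair's fidelity bound limits the saving to a constant factor [3].

The model has since been extended to blocks of cells. This work covers reading capacities [4,5], position finding and barcodes [6], single photons spread over many pixels [7], and probes entangled across pixels [8]. To our knowledge, none of it exhibits an advantage over all classical sources which grows as a power of the number of cells, at fixed reflectivities and fixed quantum energy. Advantages growing with the system size are known in the sensing of random displacements and correlated phases [9], but there the entangled probe grows as well.

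In this Letter, we ask how many classical photons a fixed amount of quantum light can be worth when it is shared by $n$ cells. This is the relevant comparison when we want one fact about a large memory and every photon reaching it is counted. We determine the order of the answer. It is $\sqrt n$ for Gaussian light, attained by EPR pairs whose two halves illuminate two different cells, and $n^{1-1/k}$ for $k$-photon light. Both orders hold for every pair of distinct reflectivities, however lossy or close.

Our tasks come from query complexity [10,11], but the known separations do not answer the question. An attenuated laser already sends single photons into a superposition of cells, so it already makes quantum queries, and the receiver may be a quantum computer. We therefore hide the data in correlations between cells, and bound what any measurement can extract from classical light.

Consider $n$ cells with reflectivities $r_0<r_1$. We describe the content of the memory by signs $z=(z_1,\dots,z_n)$, where $z_i=-1$ stands for $r_0$ and $z_i=+1$ for $r_1$. Two parameters will appear:
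$$
\Delta:=(\sqrt{r_1}-\sqrt{r_0})^2,\qquad \mu:=\sqrt{r_0r_1}+\sqrt{(1-r_0)(1-r_1)}.
$$
A *transmitter* $T$ is a state of finitely many signal modes for each cell, together with idler modes. Its *energy* $N$ is the mean number of signal photons, summed over all cells. Each signal mode is reflected once by its cell, which acts as a pure-loss channel. The reflections and the idlers reach the receiver in a state $\sigma_z(T)$, on which any operation is allowed. As in Ref. [1], $T$ is *classical* if its state is a mixture of coherent states.

To compare transmitters on all tasks at once, we introduce the *classical cost* $N_c(T,\delta)$. This is the infimum of the energies of classical transmitters $T_c$ for which some channel $\Lambda$, independent of $z$, satisfies
$$
\tfrac12\big\|\Lambda[\sigma_z(T_c)]-\sigma_z(T)\big\|_1\le\delta\quad\text{for every }z.
$$
Replacing $T$ by $T_c$ then changes the probability of any event by at most $\delta$.

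We start from sources which treat the cells separately, such as the EPR transmitter of Ref. [1] repeated over the memory. For these, Nair's overlap formula [3] gives the following baseline. All proofs are in the Supplemental Material.

**Theorem 1 (cell-by-cell reading).** *Let $\mu>0$. If $T$ has energy $N$ and is a product over the cells, each with its own idlers, then*
$$
N_c(T,0)\le \frac{2\ln(1/\mu)}{\Delta}\,N .
$$

Thus we must correlate different cells. We first place each cell in an interferometer. A balanced beam splitter divides an input mode into a signal and an idler. The receiver attenuates the idler by the amplitude factor $(\sqrt{r_0}+\sqrt{r_1})/2$, mixes it with the reflection on a second balanced beam splitter, and keeps the difference port. The amplitude from the input to this "dark port" is $z_i(\sqrt{r_1}-\sqrt{r_0})/4$. The cell therefore applies the sign $z_i$, together with a pure loss of transmissivity
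$$
\eta:=\Delta/16 .
$$

Next we group the cells in pairs. The *twin-cell EPR transmitter* feeds each pair with $M$ two-mode squeezed vacuum (TMSV) states, all equally squeezed, sending one mode of each state to each of the two interferometers. This transmitter is Gaussian, and we call $M$ its bandwidth. As in two-photon imaging [12], a photon pair that reaches the dark ports carries the product of the two signs.

We write a uniformly random bit $b$ into these products. Let $n=4m$, with $m$ a power of two, and let $H$ be the $m\times m$ Walsh-Hadamard matrix, with entries $\pm m^{-1/2}$.

1. Draw a standard Gaussian vector $X\in\mathbb R^m$ and set $Y=(-1)^bHX$.
2. Draw independent signs $f_x$ and $g_y$, for $x,y=1,\dots,m$, with means $\tanh X_x$ and $\tanh Y_y$.
3. Store each of these $2m$ signs in its own pair of cells. The first cell is uniformly random, and the second makes the product equal to the sign.

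The first two steps are a version of the Forrelation problem [10]. The third is what defeats classical light. The rule does not depend on the reflectivities.

**Theorem 2 (one bit).** *Let $r_0<r_1$, and let $b$ be written as above. Every classical transmitter of energy $N$, with any receiver, has error probability*
$$
P_{err}\ \ge\ \frac12-\frac{\Delta N}{\sqrt n}. \tag{1}
$$
*The twin-cell EPR transmitter of energy $N>0$ achieves*
$$
P_{err}\ \le\ e^{-\Delta^2N/2^{13}}+\frac{2^{12}}{n} \tag{2}
$$
*for every bandwidth above a value depending only on $N$ and $\Delta$.*

In the regime $1\ll N\ll\sqrt n$, EPR light retrieves almost the whole bit and classical light almost nothing. The information gain of Ref. [1], evaluated on this bit, thus tends to one for *every* fixed pair of distinct reflectivities. Entanglement between the cells is necessary for this effect when $\mu>0$. Indeed, by Theorem 1 and linearity, Eq. (1) holds for all mixtures of cell-by-cell transmitters, with $\Delta$ replaced by $2\ln(1/\mu)$.

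Could another task, or another Gaussian source, give more than $\sqrt n$? The next result excludes this, and also limits all other sources.

**Theorem 3 (classical cost).** *Let $r_0<r_1$ and $0<\delta<1$. Let $T$ have energy $N>0$, and set $K=\lceil 2N/\delta^2\rceil$.*

*(a) If $T$ is Gaussian, then*
$$
N_c(T,\delta)\le \frac{256K^3\sqrt{N(N+1)}}{\Delta\delta^2}\,\sqrt n .
$$

*(b) If the signal contains at most $k$ photons, then*
$$
N_c(T,\delta)\le \frac{20k}{\Delta\delta^2}\,n^{1-1/k}.
$$

*(c) In all cases, $N_c(T,\delta)\le 100K\,n^{1-1/K}/(\Delta\delta^2)$.*

*Each bound is achieved by a pure coherent transmitter.*

These bounds do not depend on the bandwidth or on the idlers. Together with Theorem 2, part (a) shows that reading our bit with a small fixed error takes $\Theta(\sqrt n)$ classical photons. It also shows that the twin-cell EPR transmitter has the largest order of advantage available to Gaussian light of bounded energy. By part (c), no source of bounded energy has a cost linear in $n$ at fixed accuracy.

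*Beyond Gaussian light.* The exponent in part (b) is also exact. Divide $n=km$ cells into $m$ groups of $k$, and let $f_x$ be the product of the signs in group $x$. Let $|x\rangle$ be the state with one photon entering each interferometer of that group, and vacuum elsewhere. The state $m^{-1/2}\sum_x|x\rangle$ defines a transmitter $T_k$ with at most $k$ signal photons.

**Theorem 4 ($k$ photons).** *Fix $r_0<r_1$ and $k\ge2$. For $m\ge4\eta^{-k}$ and $\delta\le\eta^k/2$,*
$$
N_c(T_k,\delta)\ \ge\ \frac{\eta^{2k}}{16\Delta}\,m^{1-1/k}.
$$
*Moreover, let $m$ be a power of two. Consider the task of producing, for every content of the memory, a sample $s$ within total variation distance $\varepsilon$ of the distribution $(Hf)_s^2/m$. For a universal $\varepsilon>0$, this takes $\Theta(n^{1-1/k})$ classical photons, while $O(1)$ copies of $T_k$ suffice. The implied constants depend on $k$ and $\Delta$.*

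Entangled triples are therefore worth order $n^{2/3}$ classical photons, more than any Gaussian source of bounded energy. Every exponent below one can be exceeded with bounded energy.

*Presence of feedback.* A classical reader might try to discover where to concentrate its light. We define a *classical reader with feedback* as one which works in finitely many rounds. In each round it irradiates a coherent state chosen from its classical record. It then applies any quantum instrument to the reflections and its own quantum memory, and appends the outcome to the record. Reflected light is never sent back to the cells.

**Theorem 5 (feedback).** *Suppose that the energies of the pulses sum to at most $N$ in every run, and set $R=1+\Delta N/4$. For the bit of Theorem 2, every classical reader with feedback has*
$$
P_{err}\ \ge\ \frac12-\frac{8R^2\,[3+\ln(nR)]^2}{\sqrt n}.
$$

If only the mean energy is constrained, we can abort at twelve times the mean, adding at most $1/12$ to the error. An error of $1/3$ therefore requires mean energy $\Omega(n^{1/4}/\ln n)$. We do not know the exact exponent with feedback, which lies between $1/4$ and $1/2$.

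*Conclusion.* For a generic memory read cell by cell, quantum light saves at most a constant factor. Entanglement across the cells turns this factor into a power of the memory size, whose exponent we have found for Gaussian and $k$-photon sources. Loss and low contrast affect only the constants.

These results are asymptotic. We have not optimized the constants, considered thermal noise, or made the channels of Theorem 3 efficient. The single-pass assumption, inherited from Ref. [1], is essential: a laser beam routed through the two interferometers of each pair in succession would also acquire the product of the signs. EPR light obtains this product with a single reflection.

## Supplemental Material

### I. Normal form of the outputs and proof of Theorem 1

For a set $S$ of cells, put $z^S=\prod_{i\in S}z_i$. For a probability distribution $p$ on such sets, define
$$
|p;z\rangle=\sum_S\sqrt{p(S)}\,z^S|S\rangle ,
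$$
where the $|S\rangle$ are orthonormal. If $z$ and $z'$ differ on the set $B$, then
$$
\langle p;z|p;z'\rangle=\mathbb E_{S\sim p}(-1)^{|S\cap B|}. \tag{3}
$$
We repeatedly use the fact that two finite families of vectors with equal inner products are related by an isometry.

**Lemma 1.** *(a) Let a coherent transmitter irradiate energy $E_i$ over cell $i$. Its outputs are isometric to $|q;z\rangle$, where $q$ includes each cell independently with probability*
$$
\gamma_i=\tfrac12\big(1-e^{-\Delta E_i/2}\big)\le\Delta E_i/4 .
$$

*(b) For any transmitter $T$, count the signal photons and mark each independently with probability $(1-\mu)/2$. Let $p$ be the law of the set of cells holding an odd number of marked photons. Then a channel independent of $z$ maps $|p;z\rangle$ to $\sigma_z(T)$.*

*Proof.* (a) The outputs are coherent states with inner products $\prod_{i\in B}e^{-\Delta E_i/2}=\prod_{i\in B}(1-2\gamma_i)$. This agrees with Eq. (3).

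(b) Purify $T$ and keep the lost light, obtaining vectors $|\Psi_z\rangle$. By the binomial theorem, the beam-splitter isometries for the two reflectivities satisfy $V_0^\dagger V_1=\mu^{\hat n}$ [3]. Hence
$$
\langle\Psi_z|\Psi_{z'}\rangle=\Big\langle\prod_{i\in B}\mu^{\hat n_i}\Big\rangle_T , \tag{4}
$$
where $\hat n_i$ counts the signal photons of cell $i$. This again equals Eq. (3), since each photon in $B$ contributes an independent sign of mean $\mu$. Apply the resulting isometry, then discard the purification and the lost light. ∎

We write $\nu_i=\langle\hat n_i\rangle_T$, so that $\sum_i\nu_i=N$. Note that $\mathbb E_p|S|\le N/2$.

*Proof of Theorem 1.* For a product transmitter, Eq. (4) factorizes. Choose $E_i$ so that $e^{-\Delta E_i/2}=\langle\mu^{\hat n_i}\rangle$. The coherent outputs are then isometric to the $|\Psi_z\rangle$. Jensen's inequality gives $\langle\mu^{\hat n_i}\rangle\ge\mu^{\nu_i}$, that is, $E_i\le2\nu_i\ln(1/\mu)/\Delta$. Summing over $i$ proves the claim. ∎

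### II. Proof of Theorem 2

Throughout, $x$ labels the pairs storing $f$, and $y$ those storing $g$.

#### A. A classical bound for the whole memory

The following estimate uses the Hölder argument behind the quantum $\chi^2$ inequality [13].

**Lemma 2.** *Let $F(z)=\sum_A\hat F(A)z^A$ be real, and let $z$ be uniformly random. For a coherent transmitter,*
$$
\big\|\mathbb E_z F(z)\sigma_z\big\|_1^2\le\sum_A\hat F(A)^2\prod_{i\in A}\sqrt{1-e^{-\Delta E_i}} .
$$

*Proof.* Use the basis of Lemma 1(a), and write $\triangle$ for symmetric difference. The operator has entries $\sqrt{q(S)q(S')}\,\hat F(S\triangle S')$. It thus equals $Q^{1/4}JQ^{1/4}$, where $Q=\mathrm{diag}(q)$ and
$$
J_{SS'}=[q(S)q(S')]^{1/4}\hat F(S\triangle S').
$$
Since $\|Q^{1/4}\|_4=1$, Hölder's inequality bounds its trace norm by $\|J\|_2$. Finally,
$$
\|J\|_2^2=\sum_A\hat F(A)^2\sum_S\sqrt{q(S)q(S\triangle A)}=\sum_A\hat F(A)^2\prod_{i\in A}2\sqrt{\gamma_i(1-\gamma_i)},
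$$
and $4\gamma_i(1-\gamma_i)=1-e^{-\Delta E_i}$. ∎

#### B. Reduction to second-order correlations

Fix any reader. Let $\alpha(f,g)$ be the probability that it answers $b=0$, averaged over step 3 of the writing rule. Extend $\alpha$ multilinearly to $[-1,1]^{2m}$.

A *restriction* fixes some of the $2m$ signs. Let $\hat\alpha_{xy}$ be the coefficient of $f_xg_y$ in the restricted polynomial, which vanishes unless both signs are free. Let $L$ be the maximum of $\sum_{x,y}|\hat\alpha_{xy}|$ over all restrictions. The next lemma is a standard argument from the study of Forrelation [14], adapted to our writing rule.

**Lemma 3.** *Every reader has $P_{err}\ge\frac12-8L/\sqrt n$.*

*Proof.* Take $\theta\in(-1,1)^{2m}$. Independently for each coordinate $j$, fix it to $\mathrm{sgn}\,\theta_j$ with probability $|\theta_j|$, and otherwise leave it free. By multilinearity, the average of the restricted polynomial at a point $w$ equals $\alpha$ at the point with coordinates $\theta_j+(1-|\theta_j|)w_j$. Comparing coefficients gives
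$$
(1-|\theta_x|)(1-|\theta_y|)\,\partial_x\partial_y\alpha(\theta)=\mathbb E\,\hat\alpha_{xy}.
$$
Since $1-\theta_j^2\le2(1-|\theta_j|)$, we get
$$
\sum_{x,y}(1-\theta_x^2)(1-\theta_y^2)\,|\partial_x\partial_y\alpha(\theta)|\le4L .
$$

Now let $X,Y$ be standard Gaussian vectors, jointly Gaussian with cross-covariance $tH$, where $t\in[-1,1]$. Put $\theta=(\tanh X,\tanh Y)$. Gaussian integration by parts gives
$$
\frac{d}{dt}\mathbb E\,\alpha(\theta)=\sum_{x,y}H_{xy}\,\mathbb E\big[(1-\theta_x^2)(1-\theta_y^2)\,\partial_x\partial_y\alpha(\theta)\big],
$$
whose modulus is at most $4L/\sqrt m$. The endpoints $t=1$ and $t=-1$ correspond to $b=0$ and $b=1$. The two probabilities of answering $0$ thus differ by at most $8L/\sqrt m$. Hence $P_{err}\ge\frac12-4L/\sqrt m$, and $n=4m$. ∎

#### C. Classical transmitters

Consider first a coherent transmitter of total energy $E$, and a restriction. Condition on the two cells of every fixed pair. Their light is then a fixed ancilla, and the remaining cells are uniformly random.

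Put $F=\sum_{x,y}\mathrm{sgn}(\hat\alpha_{xy})f_xg_y$, where each $f_xg_y$ is a product of four cells. Since $\mathbb EF=0$, the operator $\mathbb E F\sigma_z$ is traceless. Lemma 2 therefore gives
$$
\sum_{x,y}|\hat\alpha_{xy}|=\mathbb E[F\alpha]\le\tfrac12\|\mathbb E F\sigma_z\|_1\le\tfrac12\Big(\sum_x\lambda_x\sum_y\lambda_y\Big)^{1/2}.
$$
Here a pair made of cells $i,j$ has
$$
\lambda=\sqrt{(1-e^{-\Delta E_i})(1-e^{-\Delta E_j})}\le\Delta(E_i+E_j)/2 .
$$
The arithmetic-geometric mean inequality now yields $\sum_{x,y}|\hat\alpha_{xy}|\le\Delta E/8$.

This bound is linear in $E$. By the triangle inequality, it survives averaging over the conditioned cells and over any mixture of coherent states. Thus $L\le\Delta N/8$, and Lemma 3 gives Eq. (1).

#### D. The EPR transmitter

Define $\Phi=f^{\mathsf T}Hg/m$. We treat $b=0$, the other case being symmetric, and first show that $\Phi\ge1/4$ with high probability.

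Let $h_j$ be the coefficients of $\tanh$ in the orthonormal Hermite basis. Only odd $j$ occur, so
$$
H_{xy}\,\mathbb E f_xg_y=\sum_{j\ \mathrm{odd}}h_j^2H_{xy}^{\,j+1}\ge h_1^2/m .
$$
For a standard Gaussian variable $Z$, we have $h_1=\mathbb E\cosh^{-2}Z\ge\mathbb Ee^{-Z^2}=3^{-1/2}$. Hence $\mathbb E\Phi\ge1/3$.

Given $X$, let $\bar f,\bar g$ be the means of $f,g$. The conditional variance of $\Phi$ is at most
$$
m^{-2}\big(\|H\bar g\|^2+\|H\bar f\|^2+\textstyle\sum_{x,y}H_{xy}^2\big)\le3/m .
$$
The conditional mean $\bar f^{\mathsf T}H\bar g/m$ has gradient of norm at most $2/\sqrt m$ with respect to $X$. Its variance is at most $4/m$, by the Gaussian Poincaré inequality. Thus $\mathrm{Var}\,\Phi\le7/m$, and Chebyshev's inequality gives
$$
\Pr(\Phi<1/4)\le1008/m<2^{12}/n . \tag{5}
$$

Arrange the transmitter in $M$ independent slots, each containing one TMSV state per pair of cells. Half of the input photons reach the memory on average, so each slot emits $N/M$ photon pairs on average. Uniformly in $m$, a slot emits exactly one photon pair with probability $N/M+O(N^2/M^2)$, and more than one with probability $O(N^2/M^2)$.

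In each slot, consider the $2m$ states having one photon in each dark port of one pair of cells, and vacuum in the other dark ports. On their span, the receiver measures the observable
$$
\begin{pmatrix}0&H\\H&0\end{pmatrix},
$$
whose eigenvalues are $\pm1$. On the orthogonal complement it records $0$. This measurement commutes with the total photon number, and loss is phase covariant. Different numbers of emitted pairs therefore do not interfere.

A single emitted photon pair is in the uniform superposition of its $2m$ positions. It survives with probability $\eta^2$, and its state is then $(f,g)/\sqrt{2m}$. On this state the observable has mean $\Phi$. The outcomes $\pm1$ thus have probabilities
$$
p_\pm=\frac{\eta^2N(1\pm\Phi)}{2M}+O(N^2/M^2).
$$

The receiver answers $0$ if the sum of the $M$ outcomes is positive. For $\Phi\ge1/4$ and large $M$, the Chernoff bound limits its error to $[1-(\sqrt{p_+}-\sqrt{p_-})^2]^M$. Uniformly in $m$ and $\Phi\ge 1/4$, this is at most
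$$
\exp[-\eta^2N(1-\sqrt{15}/4)]+o(1)\qquad(M\to\infty).
$$
Since $1-\sqrt{15}/4>1/32$ and $\eta^2/32=\Delta^2/2^{13}$, adding Eq. (5) proves Eq. (2). ∎

### III. Proof of Theorem 3

The idea is to plant the random set of Lemma 1(b) inside the random set produced by a laser. If the planting is statistically invisible, the laser output contains an approximate copy of the quantum output. This combines the convolution criterion for converting asymmetric pure states [15] with the second-moment method for planted sets [16].

Write $p[A]=\Pr_{S\sim p}(A\subseteq S)$.

**Lemma 4.** *Let $p$ be supported on sets of size at most $k$. Suppose that $p[A]\le2\prod_{i\in A}v_i$ for every nonempty $A$, where $v_i\ge0$. For $0<\delta<1$, take the coherent transmitter with*
$$
E_i=\frac{16k\,v_i}{\Delta\delta^2}.
$$
*A channel independent of $z$ maps its output to within trace distance $\delta$ of $|p;z\rangle$.*

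*Proof.* Cells with $v_i=0$ never occur in $S$, and we omit them. Let $q$ be as in Lemma 1(a). Let $q'$ be the law of $S\triangle C$, for independent $S\sim p$ and $C\sim q$.

By Eq. (3), the families $|q';z\rangle$ and $|p;z\rangle\otimes|q;z\rangle$ have the same inner products. Hence a channel maps $|q';z\rangle$ exactly to $|p;z\rangle$. We apply this channel to $|q;z\rangle$.

Define $\chi^2=\sum_Cq'(C)^2/q(C)-1$. Jensen's inequality gives
$$
\langle q;z|q';z\rangle=\mathbb E_{q'}\big[(q'/q)^{-1/2}\big]\ge(1+\chi^2)^{-1/2},
$$
so the two vectors are within trace distance $\chi$.

To compute $\chi^2$, expand $q'(C)^2$ using independent copies $S,S'\sim p$. The sum over $C$ factorizes over the cells. A cell outside $S\cap S'$ contributes $1$. A cell inside contributes
$$
\frac{\gamma_i^2}{1-\gamma_i}+\frac{(1-\gamma_i)^2}{\gamma_i}=1+\kappa_i,\qquad \kappa_i=\frac{4}{e^{\Delta E_i}-1}\le\frac{\delta^2}{4kv_i}.
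$$
It follows that
$$
\chi^2=\sum_{A\ne\emptyset}p[A]^2\prod_{i\in A}\kappa_i\le2\sum_{A\ne\emptyset}p[A]\Big(\frac{\delta^2}{4k}\Big)^{|A|}.
$$
The last sum equals $\mathbb E(1+\delta^2/4k)^{|S|}-1$. Therefore $\chi^2\le2(e^{\delta^2/4}-1)\le\delta^2$. ∎

We now apply Lemma 4 to the distribution $p$ of Lemma 1(b).

*Part (b).* Here $|S|\le k$. Take $v_i=p[\{i\}]^{1/k}$. For $|A|\le k$ we have
$$
p[A]\le\min_{i\in A}p[\{i\}]\le\prod_{i\in A}v_i ,
$$
and $p[A]=0$ for larger sets. Since $\sum_ip[\{i\}]\le k/2$, Hölder's inequality gives
$$
\sum_iv_i\le(k/2)^{1/k}n^{1-1/k}\le\tfrac54\,n^{1-1/k}.
$$
Lemma 4 yields the claim.

*Part (c).* Let $p'$ be $p$ conditioned on $|S|\le K$. By Markov's inequality, $\Pr(|S|>K)\le\delta^2/4$. Hence $|p';z\rangle$ is within trace distance $\delta/2$ of $|p;z\rangle$.

Apply Lemma 4 to $p'$, with accuracy $\delta/2$ and $v_i=p'[\{i\}]^{1/K}$. The energy is at most $64K\cdot K^{1/K}n^{1-1/K}/(\Delta\delta^2)$, and $K^{1/K}<3/2$.

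*Part (a).* Put $w_i=[(1+N)\nu_i]^{1/4}$, so that $w_i^2\ge\nu_i$. We claim that a Gaussian transmitter satisfies
$$
p[A]\le\Big\langle\prod_{i\in A}\hat n_i\Big\rangle\le(2|A|)^{2|A|}\prod_{i\in A}w_i^2 . \tag{6}
$$
The first inequality holds because every cell in $S$ receives a photon.

For the second, write $\hat n_i=\sum_la_{il}^\dagger a_{il}$ and $b_{il}=a_{il}-\langle a_{il}\rangle$. Wick's theorem expands the moment over the partitions of the $2|A|$ operators into singletons and pairs. There are at most $(2|A|)^{2|A|}$ partitions. Their factors are of three kinds.

- A singleton in cell $i$ gives a vector of mean amplitudes, with norm at most $\sqrt{\nu_i}\le w_i$.
- A pair within cell $i$ gives $\sum_l\langle b_{il}^\dagger b_{il}\rangle\le w_i^2$.
- A pair joining cells $i\ne j$ gives the matrix $\langle b_{jl'}b_{il}\rangle$ or $\langle b_{jl'}^\dagger b_{il}\rangle$, or a complex conjugate. Its Hilbert-Schmidt norm is at most $w_iw_j$.

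To verify the last statement, let $\beta$ be any normalized linear combination of the $b_{jl'}$. Both $\langle\beta^\dagger\beta\rangle$ and $\langle\beta\beta^\dagger\rangle$ are at most $1+N$. By Cauchy-Schwarz, both $|\langle\beta b_{il}\rangle|^2$ and $|\langle\beta^\dagger b_{il}\rangle|^2$ are at most $(1+N)\langle b_{il}^\dagger b_{il}\rangle$. Maximizing over $\beta$ and summing over $l$ bounds the Hilbert-Schmidt norm by $w_i^2$. Exchanging the cells bounds it by $w_j^2$, hence also by $w_iw_j$.

For a fixed partition, each mode index occurs twice. The sum over indices therefore splits into pairs within a cell, traces of products of at least two matrices, and matrix products between two vectors. Each trace or product is bounded by the product of the norms above. Every partition thus contributes at most $\prod_{i\in A}w_i^2$, which proves Eq. (6).

Finally, the distribution $p'$ of part (c) has $p'[A]\le2p[A]$, and $p'[A]=0$ for $|A|>K$. Lemma 4 applies to it with $v_i=4K^2w_i^2$ and accuracy $\delta/2$. The energy is
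$$
\frac{256K^3\sqrt{1+N}}{\Delta\delta^2}\sum_i\sqrt{\nu_i},
$$
and $\sum_i\sqrt{\nu_i}\le\sqrt{nN}$. ∎

### IV. Proof of Theorem 4

Given $f\in\{\pm1\}^m$, fill the groups independently, group $x$ being uniform among the configurations with product $f_x$. Let $\bar\sigma_f$ be the output averaged over this choice. We show that classical light then does no better than looking up some entries of $f$.

**Lemma 5.** *Take a classical transmitter of energy $N$, and $0<\epsilon\le1$. There is a procedure which chooses a random set $I$ of groups independently of $f$, looks up $f_x$ only for $x\in I$, and prepares a state. It satisfies $\mathbb E|I|\le\Delta N/(4\epsilon)$. For every $f$, its average output is within trace distance $(\epsilon^{k-1}\Delta N/4)^{1/2}$ of $\bar\sigma_f$.*

*Proof.* First draw a coherent state from the mixture, with total energy $E$, and use Lemma 1(a). The averaged output is a product over the groups.

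Let $S,S'$ be subsets of group $x$, and let $\bar S$ be the complement of $S$ in that group. The mean of $z^Sz^{S'}$ is $1$ if $S'=S$, it is $f_x$ if $S'=\bar S$, and it vanishes otherwise. The state of the group is therefore the sum, over unordered classes $\{S,\bar S\}$, of the operators $|\phi_S\rangle\langle\phi_S|$, where
$$
|\phi_S\rangle=\sqrt{q_x(S)}\,|S\rangle+f_x\sqrt{q_x(\bar S)}\,|\bar S\rangle
$$
and $q_x$ is the marginal of $q$ on the group. The weights $\langle\phi_S|\phi_S\rangle$ do not depend on $f_x$. Call the class containing $\emptyset$ *blank*, and let $\Gamma_x$ be the sum of the $\gamma_i$ in the group.

The procedure draws a class for each group. If the class is not blank, or if $\Gamma_x>\epsilon$, it looks up $f_x$ and prepares the correct normalized vector. Otherwise it prepares $|\emptyset\rangle$.

A non-blank class has probability at most $\Gamma_x$. In either case, group $x$ is therefore looked up with probability at most $\Gamma_x/\epsilon$. Moreover $\sum_x\Gamma_x\le\Delta E/4$.

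Given the classes, the true and prepared states are pure products. Their squared trace distance is at most the sum of the infidelities of the groups. A group with $\Gamma_x>\epsilon$ has zero infidelity. For any other group, the mean infidelity is the $q_x$-probability of the full set, which is
$$
\prod_{i\in\text{group }x}\gamma_i\le\Gamma_x^k\le\epsilon^{k-1}\Gamma_x .
$$
The mean squared distance is thus at most $\epsilon^{k-1}\Delta E/4$. Convexity of the trace norm and Jensen's inequality, applied over the classes and the mixture, complete the proof. ∎

Set $\epsilon=m^{-1/k}$ and $\zeta=\Delta N/(4m^{1-1/k})$. The procedure then has error at most $\sqrt\zeta$, and $\mathbb E|I|\le\zeta m$.

*Classical cost.* With probability $\eta^k$, all photons of $T_k$ reach the dark ports. Their state is then $|f\rangle=m^{-1/2}\sum_xf_x|x\rangle$. Any simulation with $\delta\le\eta^k/2$ therefore passes the projection onto $|f\rangle$ with probability at least $\eta^k/2$. This test depends on $z$ only through $f$, so the same is true of the averaged output.

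Now take $f$ uniformly random. Given $I$ and the entries looked up, the prepared state is independent of the other entries. The conditional mean of $|f\rangle\langle f|$ has operator norm at most $(1+|I|)/m$. Consequently
$$
\eta^k/2\le\sqrt\zeta+\zeta+1/m .
$$
For $m\ge4\eta^{-k}$, this forces $\zeta\ge\eta^{2k}/64$, which is the stated bound.

*Sampling.* When all $k$ photons survive, apply $H$ to the group index of each photon, and detect the photons at positions $s_1,\dots,s_k$. Reading the indices as binary strings, the amplitude of this outcome is
$$
m^{-(k+1)/2}\sum_xf_x(-1)^{x\cdot(s_1\oplus\dots\oplus s_k)}.
$$
Hence $s=s_1\oplus\dots\oplus s_k$ has probability $(Hf)_s^2/m$.

With $j=\lceil\eta^{-k}\ln(2/\varepsilon)\rceil$ copies of $T_k$, we obtain such a sample except with probability $\varepsilon/2$. Simulating each copy to accuracy $\varepsilon/(2j)$, by Theorem 3(b), solves the task with $O(n^{1-1/k})$ classical photons.

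For the converse we use a theorem of Aaronson and Chen [11]. There are constants $\varepsilon_0,c_0>0$ such that, for large $m$, any randomized algorithm sampling this distribution within total variation distance $\varepsilon_0$, for every $f$, must look up at least $c_0m$ entries.

Take $\varepsilon=\varepsilon_0/3$, and suppose a classical transmitter solves the task. Run the procedure of Lemma 5 followed by the receiver, aborting if $|I|>\sqrt\zeta\,m$. This algorithm looks up at most $\sqrt\zeta\,m$ entries and has error at most $\varepsilon_0/3+2\sqrt\zeta$. Therefore $\sqrt\zeta\ge\min(\varepsilon_0/3,c_0)$, and $N=\Omega(n^{1-1/k})$. ∎

### V. Proof of Theorem 5

Put $\ell=3+\ln(nR)$. By Lemma 3, it suffices to show that $L\le\ell^2R^2$.

Fix a restriction. The reader can simulate the fixed pairs by itself, so we keep only the free cells, which are uniformly random. Define the *exposure* $t_x$ of a pair as $\Delta/4$ times the energy it has received so far, and likewise $t_y$. We add an initial pulse, which the reader ignores, giving exposure $1/(2m)$ to each pair. From then on, every exposure is at least $1/(2m)$ and their sum is at most $R$.

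*Purifying the memory.* As in the recording method for quantum queries [17], replace the random content by the uniform superposition of all $z$. This leaves the statistics of the reader unchanged. Use the memory basis $|S\rangle\propto\sum_zz^S|z\rangle$, in which the initial state is $|\emptyset\rangle$.

Let $\omega$ be the record, which at the end includes the answer. Let $\varrho_\omega$ be the corresponding unnormalized state of the memory, and put $P(\omega,S)=\langle S|\varrho_\omega|S\rangle$. For continuous records, sums over $\omega$ are understood as integrals.

By Lemma 1(a), a pulse acts as $\varrho_\omega\mapsto\sum_Cq(C)\,z^C\varrho_\omega z^C$. On $P$, it flips the membership of each cell in $S$ independently with probability $\gamma_i$. This is the probability that a Poisson variable of mean $\Delta E_i/4$ is odd. An instrument of the reader only decomposes $\varrho_\omega$ as $\sum_o\varrho_{\omega o}$, according to its outcome $o$.

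We can therefore generate $P$ by a classical process. Each pulse deposits independent Poisson marks on the cells, and $S$ is the set of cells with an odd number of marks. Each outcome $o$ is drawn with probability $P(\omega o,S)/P(\omega,S)$. Let $K_x$ be the number of marks on pair $x$, and $s_x$ the number of its cells in $S$. Then $s_x\le K_x$. In each pulse, the increment of $K_x$ is Poisson with mean equal to the increment of $t_x$.

*Bounding the correlations.* Multiplication by $f_xg_y$ maps $|S\rangle$ to $|S\triangle A\rangle$, where $A$ consists of the four cells involved. Positivity of $\varrho_\omega$ gives
$$
|\hat\alpha_{xy}|\le\sum_{\omega,S}\sqrt{P(\omega,S)P(\omega,S\triangle A)} .
$$
Put $W_x=t_x^{1-s_x}$ and $W_y=t_y^{1-s_y}$, using the final exposures, which are determined by $\omega$. Replacing $S$ by $S\triangle A$ inverts $W_xW_y$. The weighted arithmetic-geometric mean inequality thus gives $|\hat\alpha_{xy}|\le\mathbb E[W_xW_y]$.

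Checking the three cases $s_x=0,1,2$ shows that
$$
W_x\le V_x:=t_x+K_x\Big(1+\ln\frac R{t_x}\Big)+\frac{K_x(K_x-1)}{2t_x}.
$$

*A supermartingale.* During a pulse, let the exposure $t$ of a pair increase continuously, and take means conditional on the past. We have $\frac d{dt}\mathbb EK_x=1$ and $\frac d{dt}\mathbb E[K_x(K_x-1)]=2\mathbb EK_x$. The two terms $\pm\mathbb EK_x/t$ then cancel, leaving
$$
\frac d{dt}\mathbb EV_x=2+\ln\frac Rt-\frac{\mathbb E[K_x(K_x-1)]}{2t^2}\le\ell .
$$
For the initial pulse, start from $V_x=0$. With $t=1/(2m)$, we find $\mathbb EV_x=t\,[\frac52+\ln(2mR)]\le\ell t$. In every pulse, therefore, the mean increase of $V_x$ is at most $\ell$ times the increase of $t_x$.

Consider the nonnegative quantities
$$
U_f=\sum_xV_x+\ell\Big(R-\sum_xt_x\Big),\qquad U_g=\sum_yV_y+\ell\Big(R-\sum_yt_y\Big).
$$
Both start at $\ell R$, and neither changes under the reader's instruments. Given the past, a pulse updates them independently and does not increase their means. Their product is thus a supermartingale, and
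$$
\sum_{x,y}|\hat\alpha_{xy}|\le\mathbb E[U_fU_g]\le\ell^2R^2 .
$$
This proves the theorem. ∎
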